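\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,paralist}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\expv}{\mathbb{E}}
\newcommand{\probm}{\mathbb{P}}
\newcommand{\Eval}{\mathsf{ET}}
\newcommand{\SAT}[1]{\llbracket #1\rrbracket}
\newcommand{\HC}{\mathrm{H}}
\newcommand{\QM}{\mathrm{Q}}
\newcommand{\PO}{\mathrm{PO}}

\begin{document}

\title{Termination Analysis of Probabilistic Programs through a Short Proof of the\\ Archimedean Positivstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the main result of Chatterjee, Fu and Goharshady on nondeterministic
probabilistic programs: synthesis of polynomial ranking supermartingales is sound
for termination, and it is semi-complete when the generated constraints are
non-strict and describe compact sets. The difficult ingredient is the existence of
positivity certificates, which they import from three Positivstellens\"atze. We
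derive the common core of the three, the Archimedean Positivstellensatz for real
polynomials, from one inequality, applied once to the given polynomial and once to
each variable. The argument needs no maximal modules, no separation theorem and no
theorem of P\'olya. As in earlier proofs, Farkas' Lemma or the Krivine--Stengle
Theorem is cited to bound the variables. Neither is needed for sum-of-squares
certificates when the constraints include a ball. We also reprove the bounds on
termination time, by the classical drift argument, for which we claim no novelty.
\end{abstract}

\section{Introduction}

\noindent{\em Probabilistic Programs.}
A probabilistic program may toss coins and draw random numbers. It may also leave
some choices to an adversary, called a scheduler. We study such programs with real
variables, polynomial guards and assignments, and bounded samples.

\smallskip\noindent{\em Basic Termination Questions.}
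One asks whether the program stops with probability~$1$ under every scheduler, how
long it runs on average, and how unlikely a long run is. A \emph{polynomial ranking
supermartingale} (pRSM) answers the first two questions, and it gives an exponential
bound for the third if its increments are bounded. Chatterjee, Fu and
Goharshady~\cite{CFG16} search for pRSMs by linear or semidefinite programming.
Their main result is that this search is sound, and that on a class of compact
inputs it finds a pRSM whenever one exists. Our aim is a simpler proof of this result.

\smallskip\noindent{\em Previous Results.}
The result has a probabilistic part and an algebraic part.
\begin{compactitem}
\item \emph{Ranking Supermartingales.}
These certificates were developed for programs in~\cite{CS13,FH15,CFNH16}. The
proofs in~\cite{CFG16} compute conditional expectations and then quote two theorems
on supermartingales. Takisaka \emph{et al.}~\cite{TOUH18} use least fixed points
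instead. The shortest argument we know is the telescoping sum that goes back to
Foster~\cite{Foster53} (see~\cite[Theorem~1]{Lengler}). Its exponential version is
due to Hajek~\cite{Hajek82}.

\item \emph{Positivstellens\"atze.}
For semi-completeness, \cite{CFG16} quotes the theorems of
Schm\"udgen~\cite{Schmudgen91}, Putinar~\cite{Putinar93} and
Handelman~\cite{Handelman88}. We know three kinds of proof for them.
\emph{Analytic} proofs separate a polynomial from a cone, and then use the spectral
theorem~\cite{Schmudgen91,Putinar93} or extremal functionals~\cite{BSS12}.
Schm\"udgen and Sch\"otz~\cite{SS22} extend the spectral route to Handelman's
setting. \emph{Algebraic} proofs~\cite{Krivine64,BS83,Jacobi01}, streamlined by
Marshall~\cite[Theorem~5.4.4]{Marshall08}, take a maximal module, turn it into a ring
homomorphism, and finally remove a denominator by descent. \emph{Constructive}
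proofs~\cite{Schweighofer02,Schweighofer05}, streamlined by Averkov~\cite{Averkov13},
combine P\'olya's theorem with penalty terms.
\end{compactitem}

\smallskip\noindent{\em Our Contributions.}
\begin{compactenum}
\item \emph{A Short Proof of the Algebraic Part.}
We prove the Archimedean Positivstellensatz for real polynomials
(Theorem~\ref{thm:arch}) from one lemma, for all three kinds of certificate at once.
The only fact from analysis that the proof uses is the existence of suprema.

\item \emph{Soundness and Semi-Completeness.}
We deduce the main result of~\cite{CFG16} (Theorem~\ref{thm:main}) without using any
of its lemmas. Semi-completeness assumes non-strict constraints on compact sets, with
the usual extra hypotheses for Putinar's and Handelman's certificates. This covers
the loops of~\cite{CFG16} once their invariants are bounded. The argument
in~\cite{CFG16} needs this as well, and it can always be arranged
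(Remark~\ref{rmk:class}).

\item \emph{Direct Bounds on Termination Time.}
One use of Tonelli's theorem gives the bound on expected time and, for bounded
increments, the concentration bound. This is shorter than the treatment
in~\cite{CFG16}. It is, however, the argument of Foster and Hajek applied directly to
the program, and we do not claim to improve on that argument.
\end{compactenum}

\smallskip\noindent{\em Technical Contributions and Novelty.}
Our gain over the simplest proofs known to us lies in the algebraic part. The
computation in our key lemma, multiplication by $(1-tq)^2$, is adapted from the
descent step of the algebraic proofs~\cite{BS83,Jacobi01,Marshall08}. There it is
applied at the end, after maximal modules have supplied real points. We observe that
the same computation allows an \emph{equation} to be added to a cone. It therefore
produces the real point by itself, one coordinate at a time, and the earlier stages
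can be dropped. We know of no previous proof along these lines.

\smallskip\noindent{\em Organization of the Paper.}
Sects.~\ref{sect:prog} and~\ref{sect:term} fix the model and the questions.
Sect.~\ref{sect:prsm} states the bounds on termination time.
Sect.~\ref{sect:synth} treats the Positivstellens\"atze and the main theorem, and
Sect.~\ref{sect:concl} concludes. Full proofs are in the appendices. The new argument
is Appendix~\ref{app:pin}, which depends only on Definition~\ref{def:cone}.

\section{Probabilistic Programs}\label{sect:prog}

\subsection{Basic Notations and Concepts}

Let $A=\Rset[x_1,\dots,x_m]$ and $|x|^2=x_1^2+\dots+x_m^2$. A \emph{predicate} is a
Boolean combination of polynomial inequalities, and $\SAT{\phi}$ is the set of points
satisfying the predicate $\phi$. For any $\Gamma\subseteq A$ we put
\[
\SAT{\Gamma}:=\{z\in\Rset^m\mid p(z)\ge 0\text{ for all }p\in\Gamma\}.
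\]
A predicate is \emph{non-strict} if it is a disjunction of conjunctions of
non-strict inequalities. The empty conjunction \emph{true} is allowed.

\subsection{Programs and Their Runs}

\noindent{\bf The Syntax.}
We identify a program $P$ with its control flow graph~\cite{CFG16}. This has finitely
many non-terminal labels and one terminal label $\bot$. A \emph{configuration} is a
pair $(\ell,x)$ of a label and a point of $\Rset^m$. The initial configuration $c_0$
is non-terminal.

Each non-terminal label offers finitely many \emph{moves}. A move $\mu$ is
\emph{enabled} where its guard $\phi_\mu$ holds, and the guard is \emph{true} unless
the label is conditional. For a function $W$ on configurations, $\mu W(x)$ denotes
the average of $W$ after performing $\mu$ from~$x$.
\begin{compactitem}
\item A \emph{demonic} label has one move for each target $\ell'$, and
$\mu W(x)=W(\ell',x)$.
\item A \emph{conditional} label has moves of the same form, whose guards partition
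$\Rset^m$. A conditional move with target $\bot$ is an \emph{exit}.
\item A \emph{probabilistic} label has one move, which goes to $\ell_j$ with
probability $p_j$. Thus $\mu W(x)=\sum_j p_jW(\ell_j,x)$. No $\ell_j$ is $\bot$,
because each branch begins with a statement.
\item An \emph{assignment} label has one move, with
$\mu W(x)=\expv_r\,W(\ell',F(x,r))$. Here $F$ is a polynomial map and $r$ is a vector
of independent samples, each lying in a prescribed bounded interval.
\end{compactitem}

\smallskip\noindent{\bf The Semantics.}
A \emph{scheduler} $\sigma$ selects an enabled move as a measurable function of the
configurations seen so far. Step $n$ consumes a \emph{seed} $s_n$, made of a sample
vector and a uniform number for resolving a coin. The seeds are independent. The
configuration $c_n$, the selected move $\mu_n$ and the seed $s_n$ determine
$c_{n+1}$, and terminal configurations stay fixed. We write $\probm^\sigma$ and
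$\expv^\sigma$ for the resulting probability and expectation.

An \emph{invariant} $I$ gives a predicate $I(\ell)$ for each label, such that
$x\in\SAT{I(\ell)}$ whenever $(\ell,x)$ is reachable from $c_0$. We fix $P$, $c_0$
and $I$ throughout.

\begin{example}\label{ex:run}
Let $r$ be $1$ or $2$ with equal probability, and consider
\[
{}^{1}\,\textbf{while }0\le x\le 1\textbf{ do }\;{}^{2}\,\textbf{if}\star\textbf{then }\;
{}^{3}\,x:=x+1\textbf{ else }\;{}^{4}\,x:=x+r\textbf{ fi od},
\]
where the superscripts are labels. An invariant is given by $I(1)=\textit{true}$ and
by $0\le x\le 1$ at the labels $2,3,4$.
\end{example}

\section{Termination over Probabilistic Programs}\label{sect:term}

\begin{definition}[Termination]
The \emph{termination time} $T$ is the first $n$ for which $c_n$ is terminal, or
$\infty$ if there is none. We call $P$ \emph{almost-surely terminating} if
$\probm^\sigma(T<\infty)=1$ for every $\sigma$, and we put
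$\Eval(P):=\sup_\sigma\expv^\sigma(T)$.
\end{definition}

A finite value of $\Eval(P)$ forces almost-sure termination. So it suffices to bound
$\Eval(P)$ and the tail $\probm^\sigma(T>n)$.

\section{Polynomial Ranking-Supermartingales}\label{sect:prsm}

The next definition is that of~\cite{CFG16}, with the condition on the
pre-expectation written out move by move.

\begin{definition}[pRSM]
A \emph{$d$-pRSM} with constants $\epsilon>0$ and $K\le-\epsilon$ is a real function
$\eta$ on configurations such that, for every non-terminal label $\ell$:
\begin{compactitem}
\item {\em C1:} $\eta(\ell,\cdot)$ is a polynomial of degree at most $d$;
\item {\em C2:} $\eta(\ell,\cdot)\ge 0$ on $\SAT{I(\ell)}$;
\item {\em C3:} $\eta(\bot,\cdot)=K$;
\item {\em C4:} $\mu\eta\le\eta(\ell,\cdot)-\epsilon$ on
$\SAT{I(\ell)\wedge\phi_\mu}$, for every move $\mu$ at $\ell$ that is not an exit.
\end{compactitem}
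It is \emph{difference-bounded} by $[a,b]$ if $\eta(c')-\eta(c)\in[a,b]$ whenever $c$
is non-terminal, $c$ satisfies the invariant, and $c'$ is a possible successor of $c$.
\end{definition}

\begin{example}\label{ex:prsm}
Example~\ref{ex:run} has a $2$-pRSM with $\epsilon=1$ and $K=-1$, namely
$\eta(1,x)=(3-x)^2$, $\eta(2,x)=(2-x)^2+2$ and $\eta(3,x)=\eta(4,x)=(2-x)^2+1$.
\end{example}

The following lemma turns a one-step inequality into a recurrence between numbers.
Both theorems of this section are instances of it (proofs in
Appendix~\ref{app:prob}).

\begin{lemma}\label{lem:step}
Let $W$ be a Borel function on configurations that is non-negative on the reachable
ones, and let $\rho>0$ and $w\ge0$. Suppose that $\mu W(x)+w\le\rho\,W(\ell,x)$ for
every reachable non-terminal $(\ell,x)$ and every move $\mu$ enabled there. Then, for
every scheduler, the numbers $e_n:=\expv^\sigma(W(c_n)\mathbf 1_{T>n})$ satisfy
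\[
e_{n+1}+w\,\probm^\sigma(T>n)\le\rho\,e_n .
\]
\end{lemma}

\begin{theorem}\label{thm:time}
If $\eta$ is a $d$-pRSM with constants $\epsilon$ and $K$, then
$\Eval(P)\le(\eta(c_0)-K)/\epsilon$. In particular, $P$ is almost-surely terminating.
\end{theorem}

\begin{theorem}\label{thm:tail}
If, in addition, $\eta$ is difference-bounded by $[a,b]$ with $a<b$, then for every
scheduler and every integer $n$ with $\epsilon n>\eta(c_0)$,
\[
\probm^\sigma(T>n)\le\exp\left(-\frac{2(\epsilon n-\eta(c_0))^2}{n(b-a)^2}\right).
\]
\end{theorem}

These are Theorems~1 and~2 of~\cite{CFG16}. The second is stated there with $n-1$ in
the hypothesis and on the right-hand side. That form follows from ours, since
$\probm^\sigma(T>n)\le\probm^\sigma(T>n-1)$.

\section{The Synthesis Algorithm}\label{sect:synth}

Conditions C2 and C4 ask that certain polynomials be non-negative on sets of the form
$\SAT{\Gamma}$. The algorithm asks instead that they belong to a cone built from
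$\Gamma$. We first show when positivity implies such membership.

\subsection{Positivstellens\"atze}

\begin{definition}[Admissible Cone]\label{def:cone}
A \emph{cone} is a set $M\subseteq A$ that contains $1$ and is closed under sums and
under multiplication by non-negative reals. We write $p\preceq q$ for $q-p\in M$. The
cone is \emph{proper} if it contains no negative constant, or equivalently if
$-1\notin M$. It is \emph{admissible} if, for every $q\in A$:
\begin{compactitem}
\item {\em A1:} $q\preceq N$ for some real number $N$;
\item {\em A2:} $(1-tq)^2M\subseteq M$ for all sufficiently small $t>0$.
\end{compactitem}
\end{definition}

A1 is the usual Archimedean property. A2 is weak enough to hold even for Handelman's
cone, which need not contain all squares.

Our key lemma says that any polynomial can be set equal to its best certified lower
bound without causing a contradiction.

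\begin{lemma}[Pinning]\label{lem:pin}
Let $M$ be a proper admissible cone and let $h\in A$. Then
$\lambda:=\sup\{\alpha\in\Rset\mid\alpha\preceq h\}$ is finite, and $M+(h-\lambda)A$
is again a proper admissible cone.
\end{lemma}

Pinning first $f$ and then $x_1,\dots,x_m$ produces a point of $\SAT{M}$ at which $f$
equals its best certified lower bound. This gives the Archimedean Positivstellensatz
(both proofs are in Appendix~\ref{app:pin}).

\begin{theorem}\label{thm:arch}
If $M$ is an admissible cone and $f\in A$ is strictly positive on $\SAT{M}$, then
$f\in M$.
\end{theorem}

For a finite set $\Gamma\subseteq A$, the algorithm uses one of three cones. Each
consists of the non-negative linear combinations of the generators listed below,
where $p$ ranges over $A$ and the empty product is allowed.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Cone & Generators & Hypothesis on $\Gamma$\\
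\hline
$\PO(\Gamma)$ (Schm\"udgen) & $p^2\prod_{g\in\Gamma'}g$ for $\Gamma'\subseteq\Gamma$ &
$\SAT{\Gamma}$ is compact\\
\hline
$\QM(\Gamma)$ (Putinar) & $p^2g$ for $g\in\Gamma\cup\{1\}$ &
$\SAT{\{g\}}$ is compact for some $g\in\Gamma$\\
\hline
$\HC(\Gamma)$ (Handelman) & products of members of $\Gamma$, &
all members have degree $\le1$,\\
 & repetitions allowed & $\SAT{\Gamma}$ is compact and non-empty\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[\cite{Schmudgen91,Putinar93,Handelman88}]\label{thm:three}
Let $M$ be one of these cones and let $\Gamma$ satisfy the corresponding hypothesis.
Then $M$ contains every polynomial that is strictly positive on $\SAT{\Gamma}$.
\end{theorem}

Given Theorem~\ref{thm:arch}, it remains only to check admissibility. This step is
standard, and we give it in Appendix~\ref{app:adm}.

\begin{remark}[Cited Results]\label{rmk:cited}
The check of admissibility needs bounds on the variables inside the cone. For
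$\HC(\Gamma)$ they come from Farkas' Lemma. For $\PO(\Gamma)$ and $\QM(\Gamma)$,
nothing is cited if $\Gamma$ contains a ball constraint $R-|x|^2$. Otherwise we obtain
such a constraint from the Krivine--Stengle Theorem, as do
\cite{Schmudgen91,BW01,Marshall08,Averkov13}. We do not simplify that theorem. Any
proof of Schm\"udgen's theorem must cite or reprove it, because the case
$\SAT{\Gamma}=\emptyset$ is equivalent to it.
\end{remark}

\begin{remark}[Comparison with Earlier Proofs]
Apart from this shared check, Marshall's proof~\cite{Marshall08} needs a maximal
module, a proof that this module defines a ring homomorphism to $\Rset$, and an
iterated descent. We keep a single step of the descent and omit the rest. Averkov's
proof~\cite{Averkov13} needs P\'olya's theorem, one penalty argument for Handelman's
theorem, and a second one for the other two theorems. We need none of these. In
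exchange, our proof is not constructive, and it is written for real polynomial rings
only.
\end{remark}

\subsection{The Algorithm for pRSM Synthesis}

The algorithm of~\cite{CFG16} takes two integers $d,k$ and one of the three kinds of
cone.
\begin{compactenum}
\item {\em Template.} Put $\epsilon=1$ and $\eta(\bot,\cdot)=K=-1$. For
$\ell\ne\bot$, let $\eta(\ell,\cdot)$ be a polynomial of degree at most $d$ with
unknown coefficients.
\item {\em Constraint Sets.} To extract sets $\Gamma$ from a predicate $\phi$, write
$\phi$ as a disjunction of conjunctions of inequalities $p\ge0$ or $p>0$. The
polynomials of each conjunction form one $\Gamma$. The sets $\SAT{\Gamma}$ cover
$\SAT{\phi}$, and their union equals $\SAT{\phi}$ if $\phi$ is a conjunction of
non-strict predicates. For Handelman's cone, sets with $\SAT{\Gamma}=\emptyset$ are
discarded.
\item {\em Patterns.} For each $\ell\ne\bot$, form the pairs $(\Gamma,f)$ with
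$\Gamma$ extracted from $I(\ell)$ and $f=\eta(\ell,\cdot)$. For each move $\mu$ at
$\ell$ that is not an exit, form the pairs with $\Gamma$ extracted from
$I(\ell)\wedge\phi_\mu$ and $f=\eta(\ell,\cdot)-\mu\eta-1$.
\item {\em Difference Patterns (optional).} Add unknowns $a,b$. For each move $\mu$ at
$\ell$ and each of its targets, let $\Delta$ be the change in $\eta$. Form
$(\Gamma,\Delta-a)$ and $(\Gamma,b-\Delta)$, with $\Gamma$ extracted from
$I(\ell)\wedge\phi_\mu$. For an assignment, the samples count as extra variables and
their interval bounds are added to $\Gamma$.
\item {\em Solution.} Find values of the unknowns for which every $f$ lies in the cone
of its $\Gamma$. Only squares of degree at most $k$ (for $\PO$ and $\QM$) or products
of at most $k$ factors (for $\HC$) may be used.
\end{compactenum}
The coefficients of each $f$ are affine in the unknowns, so the last step is a
semidefinite or linear program. We can now state the main theorem
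\cite[Theorem~7 and Remark~6]{CFG16}. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Soundness and Semi-Completeness]\label{thm:main}
\begin{compactenum}
\item Every exact solution $\eta$ is a $d$-pRSM, so $P$ is almost-surely terminating
and $\Eval(P)\le\eta(c_0)+1$. If Step~4 is included, then $\eta$ is
difference-bounded by $[a,b]$.
\item Suppose that the invariants of non-terminal labels and the guards of all moves
other than exits are non-strict. Suppose also that every $\Gamma$ formed satisfies
the hypothesis for the chosen cone. (For $\PO$ it suffices that $\SAT{I(\ell)}$ be
bounded for all $\ell\ne\bot$.) If a $d$-pRSM exists, then the algorithm has a
solution for the same $d$ and all sufficiently large $k$.
\end{compactenum}
\end{theorem}

\begin{remark}[The Loops of~\cite{CFG16}]\label{rmk:class}
Semi-completeness is stated in~\cite{CFG16} for a single loop whose body chooses
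demonically between two assignments. The guard $\phi$ and the invariants are
non-strict, and $\SAT{\phi}$ is compact. The argument given there needs every
$\SAT{\Gamma}$ to be compact. This requires bounded invariants, since C2 is imposed
on all of $\SAT{I(\ell)}$.

Some such proviso is necessary. In Example~\ref{ex:run}, the invariant
$I(1)=\textit{true}$ gives $\Gamma=\emptyset$, so Handelman's cone forces
$\eta(1,\cdot)$ to be constant. But C4 demands $\eta(1,0)\ge\eta(1,1)+3$. That variant
therefore fails for every $k$, although a pRSM exists (Example~\ref{ex:prsm}).

We claim no completeness for invariants that are left unbounded, but no loop of the
class is lost. Each reachable valuation is the initial one, or the image of a point
of $\SAT{\phi}$ under a polynomial assignment with bounded samples. So all of them lie
in some ball. Add this ball to every disjunct of the invariant. (For Handelman's cone
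and linear predicates, add a box instead.) Every pRSM remains a pRSM, and Part~2
applies to the search for one.
\end{remark}

\section{Conclusion and Future Work}\label{sect:concl}

We reproved that pRSM synthesis is sound, and that it is semi-complete for non-strict
constraints on compact sets. The probabilistic part reduces to one recurrence. Once
the variables are bounded inside the cone, the algebraic part reduces to the Pinning
Lemma. Our proof gives no bound on the parameter $k$. It would be interesting to find
a version of the lemma that keeps track of degrees.

\appendix

\section{Proofs of Lemma~\ref{lem:step}, Theorem~\ref{thm:time} and
Theorem~\ref{thm:tail}}\label{app:prob}

\begin{proof}[of Lemma~\ref{lem:step}]
The event $T>n$, the configuration $c_n=(\ell_n,y_n)$ and the move $\mu_n$ depend only
on $s_0,\dots,s_{n-1}$. We use $W\ge0$, and then integrate over $s_n$ first
(Tonelli's theorem):
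\[
e_{n+1}\le\expv^\sigma\big(W(c_{n+1})\mathbf 1_{T>n}\big)
=\expv^\sigma\big(\mu_nW(y_n)\,\mathbf 1_{T>n}\big).
\]
Now add $w\,\probm^\sigma(T>n)$ to both sides and apply the hypothesis.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:time}]
The inequality of C4 holds for exits too, since there
$\mu\eta=K\le-\epsilon\le\eta(\ell,x)-\epsilon$ by C2. So Lemma~\ref{lem:step} applies
with $W=\eta-K$, $\rho=1$ and $w=\epsilon$. Summing its inequalities gives
\[
\epsilon\,\expv^\sigma(T)=\epsilon\sum_{n\ge0}\probm^\sigma(T>n)\le e_0=\eta(c_0)-K
\]
for every scheduler $\sigma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tail}]
We first recall the usual proof of Hoeffding's lemma~\cite{Hoeffding63,BLM13}. Fix a
reachable non-terminal configuration and an enabled move. Let $Z\in[a,b]$ be the
resulting change in $\eta$, and put $\psi(t)=\log\expv\,e^{tZ}$. Then $\psi(0)=0$ and
$\psi'(0)=\expv Z\le-\epsilon$. Also, $\psi''(t)$ is the variance of $Z$ under the law
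with density $e^{tZ-\psi(t)}$. This variance is at most $(b-a)^2/4$, because $Z$ is
within $(b-a)/2$ of the midpoint of $[a,b]$. Hence, for $t>0$,
\[
\expv\,e^{tZ}\le\rho:=\exp\big(-\epsilon t+t^2(b-a)^2/8\big).
\]
Apply Lemma~\ref{lem:step} with this $\rho$, with $W=e^{t\eta}$ and with $w=0$. By C2
we have $W(c_n)\ge1$ when $T>n$, so
$\probm^\sigma(T>n)\le e_n\le\rho^ne^{t\eta(c_0)}$. The choice
$t=4(\epsilon n-\eta(c_0))/(n(b-a)^2)$ gives the claim.\qed
\end{proof}

\section{Proofs of Lemma~\ref{lem:pin} and Theorem~\ref{thm:arch}}\label{app:pin}

\begin{proof}[of Lemma~\ref{lem:pin}]
The set defining $\lambda$ is non-empty by A1 for $-h$. It is bounded above by A1 for
$h$ and properness. Put $u=h-\lambda$, so that $0\preceq u+\delta$ for every
$\delta>0$. The cone $M+uA$ inherits A1 and A2, because $uA$ is an ideal.

Suppose that $-1\in M+uA$. This means that $1\preceq qu$ for some $q\in A$. Choose, in
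this order, $N$ with $q^2u\preceq N$; then $t>0$ as in A2 with $tN<1$; then $N'$ with
$(1-tq)^2\preceq N'$; and finally $\delta>0$ with $\delta N'<t$. Then
\begin{align*}
0\preceq(1-tq)^2(u+\delta)&=u-2t\,qu+t^2q^2u+\delta(1-tq)^2\\
&\preceq u-(2t-t^2N-\delta N').
\end{align*}
The number in the last bracket is positive. This contradicts the definition of
$\lambda$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:arch}]
If $M$ is not proper, then it contains all constants, and $M=A$ by A1. Otherwise,
apply Lemma~\ref{lem:pin} successively to $f,x_1,\dots,x_m$, each time in the cone
just obtained. We get real numbers $\lambda,z_1,\dots,z_m$ and a proper cone
\[
M'=M+(f-\lambda)A+(x_1-z_1)A+\dots+(x_m-z_m)A,
\]
where $\lambda=\sup\{\alpha\mid f-\alpha\in M\}$.

Let $p\in M'$. The polynomial $p(z)-p$ lies in $\sum_i(x_i-z_i)A$, so the constant
$p(z)$ lies in $M'$. By properness, $p(z)\ge0$. Taking $p\in M$ shows that
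$z\in\SAT{M}$. Taking $p=\lambda-f$ then shows that $\lambda\ge f(z)>0$. Thus
$f-\alpha\in M$ for some $\alpha>0$, and so $f\in M$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:adm}

Nothing in this appendix is new. The treatment of $\PO$ is due to Berr and
W\"ormann~\cite{BW01}, and we use the identity in the form given by
Averkov~\cite[Lemma~9]{Averkov13}. We cite two results about a finite set
$\Gamma\subseteq A$.
\begin{compactitem}
\item \emph{Farkas' Lemma}~\cite[Corollary~7.1h]{Schrijver86}. Suppose that the
members of $\Gamma$ have degree at most~$1$ and that $\SAT{\Gamma}\ne\emptyset$. Then
every polynomial of degree at most~$1$ that is non-negative on $\SAT{\Gamma}$ is a
non-negative linear combination of $\Gamma\cup\{1\}$.
\item \emph{The Krivine--Stengle Theorem}~\cite{Krivine64,Stengle74}. If $u\in A$ is
strictly positive on $\SAT{\Gamma}$, then $pu=1+q$ for some $p,q\in\PO(\Gamma)$.
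\end{compactitem}

\begin{lemma}\label{lem:adm}
Let $M$ be a cone that is closed under products. Then $M$ is admissible if either
(i)~it contains $N\pm x_i$ for some real $N$ and all $i$, or (ii)~it contains all
squares and $R-|x|^2$ for some real $R$.
\end{lemma}

\begin{proof}
Assume (i), and consider the polynomials $p$ such that $N\pm p\in M$ for some real
$N$. They include the constants and the variables, and they are closed under sums.
They are closed under products because
\[
2(NN'\pm pp')=(N+p)(N'\pm p')+(N-p)(N'\mp p').
\]
This proves A1. If $q\preceq N$, then $1-tq=(1-tN)+t(N-q)$ lies in $M$ for small
$t>0$, which proves A2. Finally, (ii) implies (i), since
$R+1\pm2x_i=(R-|x|^2)+(1\pm x_i)^2+\sum_{j\ne i}x_j^2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
In each case $\SAT{M}=\SAT{\Gamma}$. By Theorem~\ref{thm:arch}, it suffices to show
that $M$ is admissible. Note that $\HC(\Gamma)$ and $\PO(\Gamma)$ are closed under
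products.

\emph{Handelman.} For large $N$, the polynomials $N\pm x_i$ are non-negative on
$\SAT{\Gamma}$. Apply Farkas' Lemma and Lemma~\ref{lem:adm}(i).

\emph{Schm\"udgen.} If $\Gamma$ contains a ball constraint, apply
Lemma~\ref{lem:adm}(ii). Otherwise, choose $R>0$ such that $u=R-|x|^2$ is strictly
positive on $\SAT{\Gamma}$, and take $p,q$ from the Krivine--Stengle Theorem. Then
$(1+q)u=pu^2\in\PO(\Gamma)$. By Lemma~\ref{lem:adm}(ii) for $\PO(\{u\})$, we have
$N-q=h_0+h_1u$ for a real $N$ and sums of squares $h_0,h_1$. Hence
$(1+q)(N-q)\in\PO(\Gamma)$ as well. Therefore $\PO(\Gamma)$ contains
\[
(1+q)u+q|x|^2+R(1+q)(N-q)+R(N/2-q)^2=R(1+N/2)^2-|x|^2,
\]
and Lemma~\ref{lem:adm}(ii) applies.

\emph{Putinar.} A2 holds because $\QM(\Gamma)$ is closed under multiplication by
squares. Let $g\in\Gamma$ have $\SAT{\{g\}}$ compact. Then $\QM(\Gamma)$ contains
$\PO(\{g\})$, so A1 follows from the previous case.\qed
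\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Part 1.} Every generator of each cone is non-negative on $\SAT{\Gamma}$, and the
sets $\SAT{\Gamma}$ cover the predicate from which they were extracted. So the
patterns of Step~3 imply C2 and C4, and those of Step~4 imply the difference bounds.
The template ensures C1 and C3. Theorem~\ref{thm:time} gives the bound on $\Eval(P)$.

\emph{Part 2.} Let $\eta$ be a $d$-pRSM with constants $\epsilon$ and $K$. Instantiate
the template by
\[
\eta'(\ell,\cdot)=2\eta(\ell,\cdot)/\epsilon+1\quad(\ell\ne\bot),\qquad
\eta'(\bot,\cdot)=-1 .
\]
Let $(\Gamma,f)$ be a pattern of Step~3. By non-strictness, $\SAT{\Gamma}$ is
contained in the set defined by its predicate. We claim that $f\ge1$ on
$\SAT{\Gamma}$. If $f=\eta'(\ell,\cdot)$, this follows from C2. If the pattern comes
from a move that has $\bot$ as a target, then $\bot$ is its only target, so again
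$f=\eta'(\ell,\cdot)$. For any other move $\mu$, C4 gives
$f=2(\eta(\ell,\cdot)-\mu\eta)/\epsilon-1\ge1$.

If Step~4 is included, each $\Delta$ is bounded on its compact set $\SAT{\Gamma}$. We
choose $a$ and $b$ so that all the difference patterns are strictly positive there.

By Theorem~\ref{thm:three}, every $f$ now lies in the cone of its $\Gamma$. There are
finitely many patterns, and each representation uses finitely many generators. So all
the representations are allowed once $k$ is large enough.\qed
\end{proof}

\end{document}
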